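# A level-line Yaroslavsky filter: near-minimax denoising of nondegenerate smooth images under arbitrary contrast changes

Claude

*Autonomous unpublished manuscript*

## Abstract

When its weights are computed from the noiseless image, Yaroslavsky's filter has mean square error (MSE) $O(\epsilon^{4/3})$ on every image with values in $[0,1]$, where $\epsilon^2=\sigma^2/n^d$ is the noise variance divided by the number of pixels. This paper determines how much of that accuracy survives when the weights must be estimated, on a class that is invariant under changes of contrast. The images are periodic and, away from finitely many points, locally of the form $\phi\circ G$. Here $G$ is $\alpha$-Hölder ($\alpha>1$) with gradient bounded away from zero, and $\phi$ is any nondecreasing function, with any number of jumps. For Gaussian noise with $\sigma\ge1$ and small $\epsilon$, the minimax MSE is, up to logarithmic factors,
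$$\epsilon^{2\gamma}+\frac1n,\qquad \gamma=\min\Big\{\frac23,\ \frac{\alpha+1}{\alpha+d+1},\ \frac{\alpha}{\alpha+d-1}\Big\}.$$
A randomized, iterated prefiltering scheme attains this rate in time polynomial in $n$, for fixed $d\geq 2$ and $\alpha$. When $\alpha>d-1$ and the grid is fine enough, shrinkage in any fixed orthonormal basis is polynomially worse.

## 1 Introduction

This paper asks how far prefiltering can take a neighborhood filter outside the cartoon model. Salmon, Willett and Arias-Castro [19] compute the weights of Yaroslavsky's filter [23] from a pilot estimate. Their aim is to imitate the *weight oracle*, which computes the weights from the true image. Their analysis, like that of the cartoon model in [2], only requires the weights to tell two regions apart.

The oracle can do much more. With a narrow photometric bandwidth it averages along level lines, which gives it a one-dimensional rate on every image. One may hope to imitate this when the level lines are simple, whatever gray values they carry. We therefore study images $\phi\circ G$, with $G$ smooth and $\phi$ an arbitrary contrast change, in the spirit of [7]. Sharp edges, blurred edges and quantized shading are all of this form.

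Earlier results restrict $\phi$. A single jump is the classical edge model [16, 10, 6, 12]. For smooth or Hölder continuous $\phi$, quadratic risk bounds appear in [13, 3, 20], for estimators defined by nonconvex minimization or abstract model selection. The constructive estimator of Juditsky, Lepski and Tsybakov [14], for $\alpha\le2$, is optimal in the supremum norm. For Lipschitz $\phi$ its squared error is $\epsilon^{2\gamma_0}$ up to logarithms, where
$$\gamma_0=\frac{2\alpha}{3\alpha+d-1}.$$
Efficient algorithms are also known for Lipschitz monotone $\phi$ and linear $G$ [15, 1], and for Hölder $\phi$ when $G$ is a projection onto a curve [22]. We know of no earlier minimax rate, and no efficient near-minimax estimator, for arbitrary monotone $\phi$ and Hölder $G$.

We call our method the *level-line Yaroslavsky (LY) filter*. In the setting of Section 2, the contributions are the following.

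- Theoretical: we find the minimax rate up to logarithms. Its exponent equals the oracle's exponent $2/3$ exactly when $\alpha\ge2d-1$. For $d-1<\alpha<2d-1$, staircases with many small steps are least favorable.
- Computational: the LY filter attains this rate in polynomial time, with no initial guess and no regularity assumption on $\phi$ beyond monotonicity.
- Comparative: on a fine enough grid, shrinkage in a fixed orthonormal basis cannot improve on $\epsilon^{2\gamma_0}$, even for Lipschitz $\phi$. We have $\gamma_0<\gamma$ whenever $\alpha>d-1$.

Section 2 sets up the problem and Section 3 recalls the methods we compare with. The LY filter is defined and analyzed in Section 4. Lower bounds are proved in Section 5.

## 2 Problem formulation

Let $d\ge2$. We observe
$$y_i=f(x_i)+\xi_i,\qquad i\in\{1,\dots,n\}^d,\tag{1}$$
where the $x_i$ are the pixel centers of the regular grid on $[0,1]^d$, and the $\xi_i$ are independent $N(0,\sigma^2)$ with $\sigma$ known. The image $f$ takes values in $[0,1]$. To avoid boundary effects we regard it as periodic. We set
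$$\epsilon^2=\sigma^2/n^d,\qquad L=\log(1/\epsilon).$$

We write $|\cdot|$ for the supremum norm of a vector and $\|\cdot\|$ for Euclidean and $L^2$ norms. Let $r=\lceil\alpha\rceil-1$. A function is in $\mathcal H_d(\alpha,C_0)$ if its partial derivatives of orders $1,\dots,r$ are bounded by $C_0$, and those of order $r$ are $(\alpha-r)$-Hölder with constant $C_0$.

**Definition 1 (Contrast-invariant class)** *Let $\alpha>1$ and $C_0\ge32$. An image $f$ is in $\mathcal M=\mathcal M(\alpha,C_0)$ if there is a set $Z$ of at most $C_0$ points with the following property. For every $x\notin Z$, with $\rho(x)=\min\{\operatorname{dist}(x,Z),1\}/C_0$,*
$$f(x+\rho(x)v)=\phi(G(v)),\qquad v\in[-1,1]^d,\tag{2}$$
*where $\phi:\mathbb R\to[0,1]$ is nondecreasing, $G\in\mathcal H_d(\alpha,C_0)$ and $|\nabla G|\ge1/C_0$. Both $\phi$ and $G$ may depend on $x$. We write $f\in\mathcal M_{\rm Lip}$ if every $\phi$ can be taken $C_0$-Lipschitz.*

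The class $\mathcal M$ is closed under all nondecreasing maps of $[0,1]$ to itself. For $\alpha\ge2$, it contains every contrast change of an $\alpha$-Hölder Morse function, with $Z$ the critical set and $C_0$ depending only on that function. For suitable $C_0$, it also contains the planar piecewise constant images whose $\alpha$-Hölder edges meet at finitely many nonzero angles. It does not contain the whole cartoon class of [19], in which edges are only Lipschitz and intensities may vary along them.

With $\mathbf f=(f(x_i))_i$, the risk of an estimator is
$$\mathrm{MSE}_f(\widehat{\mathbf f})=n^{-d}\,\mathbb E\|\widehat{\mathbf f}-\mathbf f\|^2,\qquad \mathcal R_n(\widehat{\mathbf f},\mathcal M)=\sup_{f\in\mathcal M}\mathrm{MSE}_f(\widehat{\mathbf f}).$$
Constants, including those hidden in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $d$, $\alpha$ and $C_0$. **Throughout, $\sigma\ge1$ and $\epsilon$ is below a small constant.** In particular, $\epsilon^{2/d}\ge1/n$.

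## 3 Neighborhood filters

A Yaroslavsky filter with guide $\widetilde{\mathbf f}$ computes
$$\widehat f_i=\frac{\sum_j\omega_{i,j}\,y_j}{\sum_j\omega_{i,j}},\qquad \omega_{i,j}=\mathbb 1\{|x_i-x_j|\le h\}\,\mathbb 1\{|\widetilde f_i-\widetilde f_j|<h_y\}.\tag{3}$$

**Weight oracle (WO):** The guide is $\mathbf f$ itself [19]. The following elementary bound is our benchmark.

**Theorem 1 (Weight oracle)** *With $h=1$ and $h_y=\epsilon^{2/3}$, every image with values in $[0,1]$ satisfies $\mathrm{MSE}_f(\widehat{\mathbf f}^{\rm WO})\le3\epsilon^{4/3}$.*

*Proof:* The bias at each pixel is at most $h_y$. Cover $[0,1]$ by at most $1+1/h_y$ half-open bins of length $h_y$. If $k$ pixel values lie in a bin, each of the corresponding estimates has variance at most $\sigma^2/k$. The MSE is therefore at most $h_y^2+\epsilon^2(1+1/h_y)$. ∎

**Preprocessed Yaroslavsky filter (PY):** The guide is a pilot estimate, which in [19] comes from linear filtering or transform shrinkage.

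**Transform shrinkage:** Given an orthonormal basis or a Parseval frame $\Psi=(\psi_j)$, set $\widehat{\mathbf f}=\sum_j\lambda_j\langle\mathbf y,\psi_j\rangle\psi_j$. The factors $\lambda_j\in[0,1]$ may depend on all the data, so block thresholding and empirical Wiener filtering are included. The ideal risk [11] is
$$\mathcal I_f(\Psi)=n^{-d}\sum_j\min\{\langle\mathbf f,\psi_j\rangle^2,\ \sigma^2\|\psi_j\|^2\}.$$
In an orthonormal basis,
$$\mathrm{MSE}_f(\widehat{\mathbf f})\ge0.15\,\mathcal I_f(\Psi).\tag{4}$$
Indeed, with probability above $0.15$, the noise on a coefficient $\theta$ has size at least $\sigma$ and sign opposite to $\theta$. Every shrunken value then errs by at least $\min\{|\theta|,\sigma\}$.

## 4 The Level-line Yaroslavsky (LY) Filter

### 4.1 Proposed algorithm

The filter matches patches to a reference patch, as in [5, 8], after straightening their level lines. It then averages the noisy data along the matched lines and repeats. Alternating alignment and averaging goes back to [17], and our matching rule borrows from minimum distance estimation [24] and multiresolution tests [9]. The new ingredient is the way the pilot defines the distance between patches.

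Set $K=40dC_0^2$, $\eta=1/\lceil\epsilon^{-4}\rceil$, $T=\lceil L\rceil$ and $S=2T+1$. Let $\Lambda=C_1L$, with $C_1$ a large constant.

**Independent copies:** Draw standard Gaussian vectors $\mathbf z_1,\dots,\mathbf z_S$, and let $\bar{\mathbf z}$ be their average. The images $\mathbf y+\sigma\sqrt S(\mathbf z_k-\bar{\mathbf z})$ are independent and follow (1) with variance $S\sigma^2$. We view each as a function $Y$ that is constant on pixels, and view $\mathbf f$ in the same way as a function $f^\square$. For any fixed $g$, the variable $\langle Y-f^\square,g\rangle$ is centered Gaussian, and by Cauchy–Schwarz
$$\operatorname{Var}\langle Y-f^\square,g\rangle\le S\epsilon^2\|g\|^2.\tag{5}$$

**Trials:** A *trial* consists of a dyadic cube $Q$ of side $b\ge\epsilon^{2/d}$, a signed coordinate direction, a dyadic bandwidth $h\in[b,1/(2K)]$, and a reference warp $P_0$, defined next.

Within a trial we use rescaled coordinates $(u,z)\in\mathbb R^{d-1}\times\mathbb R$ in which $Q=[0,1]^d$ and $z$ increases in the chosen direction. With $R=h/b$, the search window is $[-R,R]^{d-1}\times[-KR,KR]$. It consists of $M=(2R)^{d-1}$ *columns* with bases $c+[0,1]^{d-1}$, where $c$ is an integer vector.

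A *warp* is a polynomial $P(v,s)$ of degree at most $r$, with coefficients in $\eta\mathbb Z$, such that
$$|P|\le KR\quad\text{and}\quad1\le\partial_sP\le K\qquad\text{on }[0,1]^{d-1}\times[-1,2].$$
The graphs of $P(\cdot,s)$ are candidate level lines in a column.

Cut $[0,1]^{d-1}$ into a fixed number of congruent *subcells* $B$. We take them so small that every polynomial $p$ of degree at most $r$ oscillates by at most $\frac14\sup_{[0,1]^{d-1}}|p|$ on each. The averages along candidate level lines are
$$Y_{c,P,B}(s)=\frac1{\operatorname{vol}B}\int_BY\big(c+v,P(v,s)\big)\,dv,\qquad s\in[-1,2].$$
We drop the index $B$ when the average is over all of $[0,1]^{d-1}$, and we use the same notation for other functions in place of $Y$. Put $\tau^2=S\epsilon^2/b^d$.

**Prefiltered patch distance:** A *pilot* is a nondecreasing step function $\widetilde\phi:[0,1]\to[0,1]$ with breakpoints and values in $\eta\mathbb Z$. We extend it by $0$ on the left and by $1$ on the right. Its *tests* are the functions
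$$\chi(s)=\mathbb 1_I(s)\,\big[\widetilde g(s+A)-\widetilde g(s-A)\big],\qquad \widetilde g=\min\{\max\{\widetilde\phi,t_1\},t_2\},\tag{6}$$
where $I\subset[-1,2]$ is an interval, $0\le t_1\le t_2\le1$ and $0\le A\le2$. The numbers $t_1,t_2,A$ and the endpoints of $I$ lie in $\eta\mathbb Z$. Taking $t_1=0$, $t_2=1$ and $A=2$ shows that $\mathbb 1_I$ is a test. The distance to the reference patch is
$$D(c,P)=\max_B\ \max_{\|\chi\|\ne0}\ \frac{|\langle Y_{c,P,B}-Y_{0,P_0},\chi\rangle|}{\|\chi\|}.$$

Each trial starts from the pilot $\widehat\phi_0=0$. For $j=1,\dots,T$ it performs two steps, each on a new copy of the data. Different trials share these $2T$ copies.

1. *Match.* In each column $c$, choose a warp $\widehat P_c$ minimizing $D(c,\cdot)$, using the tests of $\widehat\phi_{j-1}$.
2. *Average.* Let $\bar Y=M^{-1}\sum_cY_{c,\widehat P_c}$. Take for $\widehat\phi_j$ a pilot $g$ minimizing $\|\bar Y-g\|_{L^2[0,1]}^2+24\Lambda\tau^2k(g)/M$, where $k(g)$ is the number of pieces of $g$.

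Step 2 is a weighted, monotone version of (3). The guide is the level-line coordinate $s$, and the photometric bins are chosen from the data.

The *output* of the trial is the function on $Q$ that equals $\widehat\phi_T(s)$ at the point $(v,P_0(v,s))$, for $s\in[0,1]$, and equals $0$ elsewhere.

**Assembly:** Consider all functions $g$ built by partitioning the image into $k(g)$ dyadic cubes of side at least $\epsilon^{2/d}$, and placing on each cube either zero or the output of one of its trials. Using the last copy of the data, minimize $\|Y-g\|^2+24\Lambda S\epsilon^2k(g)$ by tree pruning, as in [10]. The pixel averages of the minimizer form $\widehat{\mathbf f}^{\rm LY}$.

### 4.2 Performance bounds

**Theorem 2** *Let $d\ge2$, $\alpha>1$ and $\sigma\ge1$, and let $\epsilon$ be small enough. The LY filter can be computed with $n^{O(1)}$ arithmetic operations, and*
$$\mathcal R_n(\widehat{\mathbf f}^{\rm LY},\mathcal M)\lesssim L^9\Big(\epsilon^{2\gamma}+\frac1n\Big),\qquad\gamma=\min\Big\{\frac23,\frac{\alpha+1}{\alpha+d+1},\frac\alpha{\alpha+d-1}\Big\}.$$
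*The same filter satisfies*
$$\mathcal R_n(\widehat{\mathbf f}^{\rm LY},\mathcal M_{\rm Lip})\lesssim L^9\big(\epsilon^{4/3}+\epsilon^{4\alpha/(2\alpha+d)}+n^{-2}\big).$$

**Remark 1** The term $1/n$ comes from sampling a jump on a lattice, and Theorem 3 shows that it is unavoidable. It is negligible under strong noise, and it vanishes in the white noise limit $n\to\infty$ with $\epsilon$ fixed. For $d=\alpha=2$, the term $\epsilon^{6/5}$ dominates when $\sigma^2\ge n^{1/3}$.

**Remark 2** Patches are compared with the noisy reference patch, and the pilot only chooses the directions in which they are compared. Lemma 3 shows that a pilot with error $e$ leaves a squared mismatch of about $\kappa(e+\kappa)$, where $\kappa$ is the noise and approximation level of one patch. A poor pilot thus leads to a better one until $e$ is close to $\kappa$.

### 4.3 Proof of Theorem 2

The first lemma is a standard model selection bound (*cf.* [4]).

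**Lemma 1** *Suppose that $\langle X-g_*,g\rangle$ is centered Gaussian with variance at most $\varsigma^2\|g\|^2$ for every $g$. Consider a finite family of functions with integer sizes $k(g)\ge1$, having at most $e^{\Lambda k}$ members of size $k$. Let $\widehat g$ minimize $\|X-g\|^2+\lambda k(g)$, with $\lambda=24\Lambda\varsigma^2$. For any fixed member $g_0$, with probability at least $1-e^{-\Lambda}$,*
$$\|\widehat g-g_*\|^2\le3\|g_0-g_*\|^2+2\lambda k(g_0).$$

*Proof:* Outside an event of probability at most $\sum_{k\ge1}e^{-2\Lambda k}\le e^{-\Lambda}$, every member $g$ satisfies
$$2\langle X-g_*,g-g_0\rangle\le2\varsigma\|g-g_0\|\sqrt{6\Lambda k(g)}\le\tfrac12\|g-g_*\|^2+\tfrac12\|g_0-g_*\|^2+\lambda k(g).$$
Apply this to $\widehat g$ and compare the values of the criterion at $\widehat g$ and $g_0$. ∎

There are $\epsilon^{-O(1)}$ trials, columns and warps, and each pilot has $\epsilon^{-O(1)}$ tests. There are at most $(1+1/\eta)^{2k}$ pilots with $k$ pieces. So for $C_1$ large, Lemma 1 applies to Step 2 and to the assembly, with $e^{-\Lambda}\le\epsilon^6$.

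The next lemma shows that an inaccurate pilot can still detect a small displacement.

**Lemma 2** *Let $g,\widetilde g$ be bounded nondecreasing functions on $\mathbb R$ with $\|g-\widetilde g\|\le e$, and let $\chi_A=\widetilde g(\cdot+A)-\widetilde g(\cdot-A)$. Let $a>0$, and let $\Delta$ be either $g(\cdot+a)-g$ or $g-g(\cdot-a)$. If $\langle\Delta,\chi_A\rangle\le\kappa\|\chi_A\|+\kappa^2$ for all $A>0$, then $\|\Delta\|^2\lesssim\kappa(e+\kappa)$.*

*Proof:* We may assume that $g$ is not constant. Write $\nabla_Ag=g(\cdot+A)-g$ and $N(A)=\|\nabla_Ag\|^2$, so that $\|\Delta\|^2=N(a)$. By Fubini's theorem,
$$\langle\nabla_Ag,\nabla_A\widetilde g\rangle=\iint(A-|s-s'|)_+\,dg(s)\,d\widetilde g(s').\tag{7}$$
With $g$ in place of $\widetilde g$, this shows that $N$ is continuous and unbounded, and that $N(A)/A$ is nondecreasing.

Let $A$ be the smallest number with $A\ge a$ and $N(A)\ge16e^2$. Then $\|\nabla_Ag-\nabla_A\widetilde g\|\le2e\le\frac12\sqrt{N(A)}$. Hence (7) is at least $N(A)/2$, and
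$$\|\chi_{2A}\|\le4\|\nabla_A\widetilde g\|\le6\sqrt{N(A)}.$$
If $|s-s'|\le A$, then $[s-a,s+a]\subset[s'-2A,s'+2A]$. A second use of Fubini's theorem gives
$$\langle\Delta,\chi_{2A}\rangle\ge\frac aA\iint(A-|s-s'|)_+\,dg(s)\,d\widetilde g(s')\ge\frac{aN(A)}{2A}\ge\frac{N(a)}2.$$
Therefore $N(a)\le12\kappa\sqrt{N(A)}+2\kappa^2$. Either $A=a$ or $N(A)=16e^2$, and the claim follows in both cases. ∎

We now pass from a constant displacement to the difference of two warps.

**Lemma 3 (Matching)** *Let $P,P^*$ be warps. Let $F:[0,1]^{d-1}\times[-KR,KR]\to[0,1]$ be nondecreasing in its last variable and satisfy*
$$F(v,P^*(v,s))=\phi(s)\qquad\text{for all }v\text{ and all }s\in[-1,2].\tag{8}$$
*Let $\widetilde\phi$ be a pilot, $e=\|\widetilde\phi-\phi\|_{L^2[0,1]}$ and $\kappa\ge\epsilon$. Suppose that $|\langle F_{P,B}-\phi,\chi\rangle|\le\kappa\|\chi\|$ for all subcells $B$ and all tests $\chi$ of $\widetilde\phi$. Then*
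$$\|F_P-\phi\|_{L^2[0,1]}^2\lesssim L^3\kappa(e+\kappa).$$

*Proof:* We may assume $\kappa\le1/2$. Rounding the parameters in (6) to $\eta\mathbb Z$ changes $\chi$ by $O(\sqrt\eta)=O(\kappa^2)$ in norm, and $A>2$ gives the same function as $A=2$. So for all real values of the parameters, including all $A>0$,
$$|\langle F_{P,B}-\phi,\chi\rangle|\lesssim\kappa\|\chi\|+\kappa^2.\tag{9}$$

*Step 1: gray levels.* Put $q=P-P^*$, so that $|\partial_sq|\le K$. Write
$$F(v,P(v,s))-\phi(s)=\int_0^1\delta_t(v,s)\,dt,\qquad\delta_t=\mathbb 1\{F(v,P(v,s))>t\}-\mathbb 1\{\phi(s)>t\}.$$
Call $t$ *inner* if $\phi(0)<t<\phi(1)$, and for such $t$ let $s_t=\inf\{s:\phi(s)>t\}\in[0,1]$. By (8), $F(v,z)>t$ for $z>P^*(v,s_t)$ and $F(v,z)\le t$ for $z<P^*(v,s_t)$. Monotonicity and $1\le\partial_sP\le K$ give three facts.

- (a) For every $t$, we have $\delta_t(v,s)\ge0$ where $q(v,s)\ge0$, and $\delta_t(v,s)\le0$ where $q(v,s)\le0$.
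- (b) For inner $t$, we have $\delta_t(v,s)=0$ when $|s-s_t|>|q(v,s_t)|$.
- (c) For inner $t$, we have $\delta_t(v,s)=1$ when $0<s_t-s<q(v,s_t)/K$, and $\delta_t(v,s)=-1$ when $0<s-s_t<-q(v,s_t)/K$.

*Step 2: intervals of nearly constant displacement.* Let $v_B$ be the center of $B$ and $\bar q(s)=\max_B|q(v_B,s)|$. By the choice of subcells, $|q(\cdot,s)|\le\frac43\bar q(s)$ everywhere. On a maximizing subcell, $q(\cdot,s)$ has constant sign and size at least $\frac23\bar q(s)$.

The function $\bar q$ is the maximum of $O(1)$ polynomials $\pm q(v_B,\cdot)$ of bounded degree. So $[0,1]$ splits into $O(1)$ intervals on each of which the maximizing polynomial is fixed and monotone. Cutting further at dyadic values of $\bar q$, we obtain a partition into $O(L)$ intervals $J$, each of one of two types:

- (i) $\bar q\le\kappa^2$ on $J$;
- (ii) for some $a\in(0,1]$ we have $a\le\min\{\bar q,1\}\le2a$ on $J$, and for some subcell $B$ and some fixed sign we have $\pm q\ge a/2$ on $B\times J$.

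*Step 3: inner levels.* Fix $J$. The inner levels with $s_t\in J$ form an interval. Suppose it is nonempty, and let $t_1\le t_2$ be its endpoints. Put
$$g(s)=t_1+\int_{t_1}^{t_2}\mathbb 1\{s_t<s\}\,dt.$$
Almost everywhere on $[0,1]$, this is $\phi$ clipped to $[t_1,t_2]$. Outside $[0,1]$, it equals the clipped pilot $\widetilde g$ of (6). Hence $\|g-\widetilde g\|\le e$.

For type (i), fact (b) gives $|\int_{t_1}^{t_2}\delta_t\,dt|\le g(s+2\kappa^2)-g(s-2\kappa^2)$. The right side has squared norm at most $4\kappa^2$.

For type (ii), suppose the sign is positive; the other case is symmetric. Let
$$a'=a/(2K),\qquad I=J+[-a',0],\qquad\Delta=g(\cdot+a')-g.$$
Then $q\ge0$ on $B\times I$, and $\Delta$ vanishes almost everywhere outside $I$. Facts (a) and (c) give $F_{P,B}-\phi\ge\Delta$ almost everywhere on $I$. By (9), for every $A>0$,
$$\langle\Delta,\chi_A\rangle\le\langle F_{P,B}-\phi,\mathbb 1_I\chi_A\rangle\lesssim\kappa\|\chi_A\|+\kappa^2.$$
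Lemma 2 yields $\|\Delta\|^2\lesssim\kappa(e+\kappa)$.

This controls every $v$, including those outside $B$. For $s\in[0,1]$, fact (b) and $|s-s_t|\le1$ give
$$\Big|\int_{t_1}^{t_2}\delta_t(v,s)\,dt\Big|\le g(s+3a)-g(s-3a),$$
and the right side is bounded by a sum of $\lceil12K\rceil$ translates of $\Delta$.

Let $\delta^{\rm in}(s)$ be the integral of $\delta_t(v,s)$ over all $v$ and all inner $t$. Summing over the intervals $J$,
$$\|\delta^{\rm in}\|_{L^2[0,1]}\lesssim U:=L\sqrt{\kappa(e+\kappa)}.$$

*Step 4: the other levels.* Let $\delta^{\rm out}=F_P-\phi-\delta^{\rm in}$. If $t<\phi(0)$ or $t>\phi(1)$, then $\mathbb 1\{\phi(s)>t\}$ is constant on $[0,1]$. So $\delta^{\rm out}$ is nondecreasing on $[0,1]$, and it is bounded by $1$ in absolute value.

By Step 3 and (9) with $\chi=\mathbb 1_I$, we have $|\int_I\delta^{\rm out}|\lesssim U\sqrt{|I|}$ for every interval $I\subset[0,1]$ of length $|I|\ge\kappa^2$. Apply this to $[0,s]$ and $[s,1]$. Monotonicity gives
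$$|\delta^{\rm out}(s)|\lesssim U/\sqrt{\min\{s,1-s\}},\qquad\kappa^2\le s\le1-\kappa^2.$$
Thus $\|\delta^{\rm out}\|_{L^2[0,1]}^2\lesssim LU^2$, which completes the proof. ∎

**Lemma 4 (One trial)** *Fix a trial and a function $\phi$. Suppose that each column $c$ has a warp $P_c^*$ and a function $F_c$ as in Lemma 3, satisfying (8) with this $\phi$, and that $P_0^*=P_0$. Suppose also that in each column, in rescaled coordinates, the squared $L^2$ distance between $f^\square$ and $F_c$ is at most $E$. Let $m\ge\phi(1)-\phi(0)$. Then, with probability at least $1-\epsilon^5$,*
$$\|\widehat\phi_T-\phi\|_{L^2[0,1]}^2\lesssim L^6E+L^7\tau^2+(mL\tau^2/M)^{2/3}.$$

*Proof:* Put $\kappa^2=E+L\tau^2\ge\epsilon^2$ and $e_j=\|\widehat\phi_j-\phi\|_{L^2[0,1]}$. Condition on the rounds before round $j$, so that the tests are fixed.

We use the change of variables $z=P(v,s)$ and $\partial_sP\ge1$. By (5), the noise in $\langle Y_{c,P,B},\chi\rangle$ has variance at most $\tau^2\|\chi\|^2/\operatorname{vol}B$. Replacing $f^\square$ by $F_c$ changes its mean by $O(\sqrt E\,\|\chi\|)$. By a union bound, with probability at least $1-\epsilon^6$,
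$$|\langle Y_{c,P,B}-(F_c)_{P,B},\chi\rangle|\lesssim\kappa\|\chi\|\qquad\text{for all }c,P,B,\chi.$$
On this event $|\langle Y_{0,P_0}-\phi,\chi\rangle|\lesssim\kappa\|\chi\|$, and $D(c,\widehat P_c)\le D(c,P_c^*)\lesssim\kappa$. So each $\widehat P_c$ satisfies the hypothesis of Lemma 3 with a constant multiple of $\kappa$. The mean $g_*$ of $\bar Y$ given the chosen warps therefore obeys
$$\|g_*-\phi\|_{L^2[0,1]}^2\lesssim L^3\kappa(e_{j-1}+\kappa).$$

The columns are disjoint and Step 2 uses a new copy. Hence Lemma 1 applies with $\varsigma^2=\tau^2/M$ and $\lambda\asymp L\tau^2/M$. Quantizing the values of $\phi$, and then rounding to $\eta\mathbb Z$, gives a pilot with at most $k$ pieces and squared error $O(m^2/k^2+\eta)$. Take $k=1+\lfloor(m^2/\lambda)^{1/3}\rfloor$. With probability at least $1-2\epsilon^6$ for the round,
$$e_j^2\le C\big[L^3\kappa(e_{j-1}+\kappa)+(m\lambda)^{2/3}\big]\le\tfrac18e_{j-1}^2+C'\big[L^6\kappa^2+(m\lambda)^{2/3}\big].$$
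Iterate, using $e_0\le1$, $8^{-T}\le\epsilon^2$ and $2T\epsilon^6\le\epsilon^5$. ∎

Call a dyadic cube of side $h$ and center $x_0$ *regular* if $h\le c_1\rho(x_0)$, where $c_1$ is a small constant fixed in the next proof.

**Lemma 5 (One cube)** *Let $f\in\mathcal M$, let $W$ be a regular cube of side $h$, and put $\nu^2=\epsilon^2/h^d$. There are numbers $m_Q\in[0,1]$, indexed by the dyadic cubes $Q\subset W$, such that for every dyadic $\ell\le1$,*
$$\sum_{Q\text{ of side }\ell h}m_Q\lesssim\ell^{1-d}.\tag{10}$$
*Moreover, each $Q$ of side $b=\ell h\ge\epsilon^{2/d}$ has a trial whose output $\widehat f$ satisfies, with probability at least $1-\epsilon^5$,*
$$\int_Q(\widehat f-f^\square)^2\lesssim L^8h^d\Big[\nu^2+m_Q^2\ell^{\alpha+d-1}+\frac{m_Q\ell^{d-1}}{nh}+\ell^d\Big(\frac{m_Q\nu^2}\ell\Big)^{2/3}\Big].\tag{11}$$
*If $f\in\mathcal M_{\rm Lip}$, then $m_Q\lesssim\ell$, and the two middle terms may be replaced by $\ell^d(\ell^{2\alpha}+(nh)^{-2})$.*

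*Proof:* Take the representation $\phi_0\circ G$ in (2) at the center $x_0$ of $W$, and let $\rho=\rho(x_0)$. Since $\alpha>1$, there are a constant $c_0\in(0,1]$ and a signed coordinate direction in which the derivative of $G$ is at least $1/(2C_0)$ on $[-c_0,c_0]^d$. We use this direction and the bandwidth $h$. If $c_1\le c_0/(K+2)$, the search window and the centers of its pixels lie in $x_0+\rho[-c_0,c_0]^d$. In particular, $f^\square$ is nondecreasing in $z$ on the window.

Regard $G$ as a function of the trial coordinates $(u,z)$, and set
$$\Gamma=\frac12+\frac{\rho}{4dC_0b}\,\big(G-G(0,0)\big).$$
Then $f=\phi\circ\Gamma$, where $\phi$ is an affine reparametrization of $\phi_0$. The function $\Gamma$ is $\frac14$-Lipschitz for $|\cdot|$, satisfies $\partial_z\Gamma\ge5/K$, and maps $Q$ into $[\frac14,\frac34]$.

Define $m_Q=\phi(3)-\phi(-2)$. This is the increment of $\phi_0$ over an interval of length $O(b/\rho)$ centered at the value of $G$ at a corner of $Q$. Along a vertical stack of cubes, these values increase by at least $b/(2C_0\rho)$ from one cube to the next. The intervals thus have bounded overlap, so $\sum m_Q\lesssim1$ in each of the $\ell^{1-d}$ stacks. This proves (10).

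For $|u|\le R$ and $s\in[-2,3]$ we have $|s-\Gamma(u,0)|\le3R$. Hence $\Gamma(u,H(u,s))=s$ defines a function $H$ with
$$|H|\le3KR/5,\qquad4\le\partial_sH\le K/5.$$
By the implicit function theorem, $H$ is obtained by magnifying, by the factor $\rho/b$, a function of bounded $\alpha$-Hölder norm.

Let $P_c^*$ be the Taylor polynomial of degree $r$ of $H(c+\cdot,\cdot)$, with coefficients rounded to $\eta\mathbb Z$. On $[0,1]^{d-1}\times[-1,2]$, it approximates that function and its first derivatives to within $O((b/\rho)^{\alpha-1}+\eta)$. We choose $c_1$ so small that this error is at most $1/2$ for small $\epsilon$. Then $P_c^*$ is a warp. Our trial is the one with $P_0=P_0^*$.

Moving a point to the center of its pixel changes $\Gamma$ by at most $1/(8nb)\le1/8$. Therefore
$$\phi(s-w)\le f^\square\big(c+v,P_c^*(v,s)\big)\le\phi(s+w),\qquad s\in[-1,2],$$
for some $w\le1/4$ with $w\lesssim\ell^{\alpha-1}+\eta+1/(nb)$.

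Define $F_c$ by (8) between the graphs of $P_c^*(\cdot,-1)$ and $P_c^*(\cdot,2)$. Set $F_c=\max\{f^\square,\phi(2)\}$ above this region and $F_c=\min\{f^\square,\phi(-1)\}$ below it. Then $F_c$ is nondecreasing in $z$. Between the graphs, its squared distance to $f^\square$ is at most
$$K\int_{-1}^2\big(\phi(s+w)-\phi(s-w)\big)^2\,ds\le2Kwm_Q^2.$$
Outside them, the two functions differ only on two layers of thickness at most $Kw$, and there by at most $m_Q$. So Lemma 4 applies with $E\lesssim wm_Q^2$. In the Lipschitz case, $\phi$ has Lipschitz constant $O(\ell)$, and the same argument gives $m_Q\lesssim\ell$ and $E\lesssim\ell^2w^2$.

Finally, $Q$ lies between the graphs of $P_0(\cdot,0)$ and $P_0(\cdot,1)$, because $\Gamma$ is within $1/8$ of $0$ and of $1$ on them. In the original coordinates this gives
$$\int_Q(\widehat f-f^\square)^2\le2b^d\big(K\|\widehat\phi_T-\phi\|_{L^2[0,1]}^2+E\big).$$
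Insert Lemma 4, with $\tau^2\asymp L\nu^2\ell^{-d}$, $M\asymp\ell^{1-d}$ and $\eta\le\nu^2$. ∎

*Proof of Theorem 2:* We exhibit one good partition and then apply Lemma 1.

Starting from $[0,1]^d$, split every cube that is not regular and has side at least $2\epsilon^{2/d}$. A cube of side $h$ that is not regular either has $h\gtrsim1$ or lies within $O(h)$ of $Z$. So the resulting partition has $O(1)$ cubes of each size. Those that are not regular have total volume $O(\epsilon^2)$, and we place zero on them.

Inside a regular cube $W$, for which $\nu\le1$, continue to split $Q$ as long as
$$m_Q^2\ell^{\alpha+d-1}>2^d\nu^2.$$
A cube that is split has volume above $2^d\epsilon^2$. Hence all sides remain at least $\epsilon^{2/d}$, and there are $O(L)$ sizes. We sum the bracket in (11) over the final cubes of one size $\ell h$.

By (10), the third term sums to $O(1/(nh))$. By (10) and Hölder's inequality, the fourth sums to at most a constant times
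$$\nu^{4/3}\ell^{d-2/3}\,(\ell^{1-d})^{2/3}(\ell^{-d})^{1/3}=\nu^{4/3}.$$

The first two terms contribute $O(\nu^2)$ per final cube, so it suffices to count the cubes that are split. By (10), their number at size $\ell h$, multiplied by $\nu^2$, is at most a constant times
$$\min\big\{\nu^2\ell^{-d},\ \nu\,\ell^{(\alpha-d+1)/2}\big\}.\tag{12}$$
If $\alpha\ge d-1$, use the first entry for $\ell\ge\nu^{2/(\alpha+d+1)}$ and the second for smaller $\ell$. This bounds (12) by $\nu^{2(\alpha+1)/(\alpha+d+1)}$. If $\alpha<d-1$, note that splitting requires $\ell>\nu^{2/(\alpha+d-1)}$. The second entry is then at most $\nu^{2\alpha/(\alpha+d-1)}$.

The bounds (11) over $W$ therefore add up to at most a constant times
$$L^9h^d\Big(\nu^{2\gamma}+\frac1{nh}\Big)=L^9\Big(h^{d(1-\gamma)}\epsilon^{2\gamma}+\frac{h^{d-1}}n\Big).$$
The sum over the regular cubes is geometric and is $O(L^9(\epsilon^{2\gamma}+1/n))$. The assembly penalty is $O(L^2\epsilon^2)$ per cube, which the first term of (11) covers.

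The partition has at most $\epsilon^{-2}$ cubes, so all the bounds (11) hold together with probability at least $1-\epsilon^3$. Apply Lemma 1 conditionally on the trial outputs. The squared error is always at most $1$, and averaging over pixels cannot increase it. This proves the first bound.

For $f\in\mathcal M_{\rm Lip}$, split each regular cube uniformly instead, taking the smallest dyadic $\ell\ge\nu^{2/(2\alpha+d)}$. The sum over $W$ is then at most a constant times
$$L^8h^d\big(\nu^{4\alpha/(2\alpha+d)}+(nh)^{-2}+\nu^{4/3}\big).$$
Summing over the regular cubes, of which there are $O(1)$ at each of $O(L)$ sizes, proves the second bound.

It remains to count operations. The lists of trials, columns, warps and tests have length $\epsilon^{-O(1)}\le n^{O(1)}$. Step 2 is a dynamic program over pairs (breakpoint, value), and the assembly is a pruning of the dyadic tree.

Every integrand is piecewise constant, with pieces cut out by polynomially many inequalities of bounded degree in at most $d$ variables. Riemann sums of polynomial size therefore compute the integrals and pixel averages to within $\eta^3$ whenever the data are bounded by a suitable power of $n$. This fails with probability less than $\epsilon^2$. A nonzero test has norm at least $\eta^{3/2}$, so each criterion changes by $O(\eta)$, which the bounds above absorb. ∎

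## 5 Lower bounds

Both lower bounds use images of the form
$$f(u,z)=\begin{cases}\phi\big(z+p(u,z)\big),&0\le z\le3/4,\\ \phi(1)\,(7-8z)_+,&3/4\le z\le1,\end{cases}\tag{13}$$
where $\phi$ is nondecreasing with values in $[0,1]$, zero on $(-\infty,1/8]$ and constant on $[5/8,\infty)$.

Fix a smooth function $\zeta$ with values in $[0,1]$, supported in $(-\frac12,\frac12)^d$ and equal to $1$ on $[-\frac14,\frac14]^d$. A *bump of width $b$* is a function $c_2b^\alpha\zeta((\cdot-x)/b)$. We take $p$ to be a signed sum of bumps of the same width with disjoint supports. For $c_2$ small, $|p|\le1/32$ and $p\in\mathcal H_d(\alpha,1/32)$.

On any cube of radius $1/C_0$, the image (13) is either $\phi(z+p)$ or a monotone Lipschitz function of $z$. So $f\in\mathcal M$ with $Z=\emptyset$, and $f\in\mathcal M_{\rm Lip}$ if $\phi$ is $2$-Lipschitz.

**Theorem 3 (Minimax rate)** *Under the assumptions of Theorem 2, every estimator satisfies $\mathcal R_n(\widehat{\mathbf f},\mathcal M)\gtrsim\epsilon^{2\gamma}+1/n$.*

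*Proof:* We use Assouad's lemma [21] in the following form. Suppose a family of images is indexed by $J$ bits, each controlling its own set of pixels, and that these sets are disjoint. Suppose that flipping a bit changes $\mathbf f$ by a vector of squared norm of order $V$, with $V\lesssim\sigma^2$. Then every estimator has MSE $\gtrsim JV/n^d$ on some member of the family.

*Single pixels.* Let $\phi=\mathbb 1\{s>s_1\}$, where $s_1\in[\frac14,\frac12]$ is the height of a layer of pixel centers. Each bit switches on a bump of width $1/n$ at one of these centers, and so flips exactly one pixel. Then $J=n^{d-1}$ and $V=1\le\sigma^2$, which gives the bound $1/n$.

*Unknown contrast.* Let $p=0$ and $m\asymp\epsilon^{-2/3}$. Cut $[\frac14,\frac12)$ into $m$ equal intervals. Let $\phi$ equal $(k-1+\theta_k)/m$ on the $k$th, with $\theta_k\in\{0,1\}$, and equal $0$ before and $1$ after these intervals. If $m\le n/8$, then $V\asymp n^dm^{-3}\asymp\sigma^2$, and the bound is $m^{-2}\asymp\epsilon^{4/3}$. Otherwise $\epsilon^{4/3}\lesssim1/n$.

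*Staircases.* Let $\phi$ have $m$ jumps of height $1/m$, at the points $s_k=\frac14+(k-\frac12)/(4m)$. Take $b\le1/(4m)$ with $1/(4b)$ an integer. Place $b^{1-d}$ disjoint bumps of width $b$ on each plane $z=s_k$, each switched on by its own bit.

Flipping a bit changes $f$ by $1/m$ on a set that contains a box of dimensions $(b/2)^{d-1}\times c_2b^\alpha$ and lies in a box of dimensions $b^{d-1}\times c_2b^\alpha$. If $c_2b^\alpha\ge2/n$, then $V\asymp n^dm^{-2}b^{\alpha+d-1}$. Provided $m^{-2}b^{\alpha+d-1}\asymp\epsilon^2$, we obtain the bound $b^\alpha/m$. If instead $c_2b^\alpha<2/n$, this bound already follows from the first construction.

Taking $m=1$ gives $\epsilon^{2\alpha/(\alpha+d-1)}$. Taking $m=1/(4b)$ gives $\epsilon^{2(\alpha+1)/(\alpha+d+1)}$. ∎

Schmidt-Hieber [20] showed that wavelet series estimators are suboptimal for certain composite functions. The next bound holds for every basis.

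**Theorem 4 (Transform shrinkage)** *Under the assumptions of Theorem 2, suppose also that $n\epsilon^{\gamma_0}$ exceeds a large constant, which is automatic when $d=2$. Then every Parseval frame $\Psi$ of $\mathbb R^{n^d}$ satisfies*
$$\sup_{f\in\mathcal M_{\rm Lip}}\mathcal I_f(\Psi)\gtrsim\epsilon^{2\gamma_0},\qquad\gamma_0=\frac{2\alpha}{3\alpha+d-1}.$$
*Consequently, every shrinkage estimator in a fixed orthonormal basis has $\mathcal R_n(\widehat{\mathbf f},\mathcal M_{\rm Lip})\gtrsim\epsilon^{2\gamma_0}$.*

**Remark 3** For $\alpha>d-1$ we have $\gamma=\min\{2/3,(\alpha+1)/(\alpha+d+1)\}$. This exceeds $\gamma_0$, because $\gamma_0<2/3$ and
$$(\alpha+1)(3\alpha+d-1)-2\alpha(\alpha+d+1)=(\alpha-1)(\alpha-d+1)>0.$$
For redundant frames such as curvelets, Theorem 4 bounds the ideal risk only.

*Proof:* Take $b\asymp\epsilon^{2/(3\alpha+d-1)}$ with $1/(4b)$ an integer, and put $w=c_2b^\alpha\asymp\epsilon^{\gamma_0}$. Tile the slab $\frac14\le z\le\frac12$ by cubes $c$ of side $b$, each carrying a bump $p_c$ of width $b$. With independent random signs $\theta_c$ and $\theta'_k$, and the tent function $\pi(s)=(1-2|s|)_+$, let
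$$p=\sum_c\theta_cp_c,\qquad\phi(s)=\min\Big\{\Big(s-\frac18\Big)_+,\frac12\Big\}+\frac w2\sum_{k:\ kw\in[3/16,\,9/16]}\theta'_k\,\pi(s/w-k).$$
The slope of $\phi$ lies in $[0,2]$, so (13) defines a random member of $\mathcal M_{\rm Lip}$.

Each pixel value depends on at most one $\theta_c$ and is affine in the $\theta'_k$. So $\mathbf f$ is a multilinear polynomial of degree at most two in the signs. The coefficient of $\theta_c\theta'_k$ is the vector $\mathbf g_{c,k}$ of samples of
$$\frac w4\Big[\pi\Big(\frac{z+p_c}w-k\Big)-\pi\Big(\frac{z-p_c}w-k\Big)\Big].$$
This vector is supported in the part of cube $c$ where $|z-kw|\le3w/2$. The supports have bounded overlap, and $\|\mathbf g_{c,k}\|^2\lesssim n^dw^3b^{d-1}\asymp\sigma^2$. Hence every vector $\psi$ satisfies
$$V(\psi):=\sum_{c,k}\langle\mathbf g_{c,k},\psi\rangle^2\lesssim\sigma^2\|\psi\|^2.$$

At a pixel where $p_c=w$ and $z$ is within $w/4$ of $w\mathbb Z$, some $\mathbf g_{c,k}$ has an entry of size at least $w/8$. Since $nw$ is large, such pixels form a constant fraction of the image. So $\sum_{c,k}\|\mathbf g_{c,k}\|^2\gtrsim n^dw^2$.

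Let $X=\langle\mathbf f,\psi\rangle$. By orthogonality of the monomials, $\mathbb EX^2\ge V(\psi)$. Bonami's lemma [18] states that a polynomial of degree at most two in independent random signs satisfies $\mathbb EX^4\le81(\mathbb EX^2)^2$. The Paley–Zygmund inequality then gives $\mathbb P(X^2\ge\frac12\mathbb EX^2)\ge1/324$. Thus
$$\mathbb E\min\{X^2,\sigma^2\|\psi\|^2\}\gtrsim V(\psi).$$
Summing over the frame and using Parseval's identity,
$$\mathbb E\,\mathcal I_f(\Psi)\gtrsim n^{-d}\sum_{c,k}\|\mathbf g_{c,k}\|^2\gtrsim w^2\asymp\epsilon^{2\gamma_0}.$$
The last claim follows from (4). ∎

**Example 1 (The plane, $\alpha=2$)** Up to logarithmic factors, Theorems 1–4 give the following worst-case bounds.

| Method | Class | MSE |
|---|---|---|
| Weight oracle | all images | at most $\epsilon^{4/3}$ |
| LY filter | $\mathcal M_{\rm Lip}$ | at most $\epsilon^{4/3}$ |
| LY filter | $\mathcal M$ | $\epsilon^{6/5}+1/n$, which is minimax |
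| Shrinkage in any fixed orthonormal basis | $\mathcal M_{\rm Lip}$ or $\mathcal M$ | at least $\epsilon^{8/7}$ |

At the fixed noise level $\sigma=1$, the comparison on $\mathcal M_{\rm Lip}$ is $n^{-4/3}$ against $n^{-8/7}$.

## 6 Conclusion

We have determined, up to logarithms, the minimax MSE for nondegenerate smooth images seen through an arbitrary monotone contrast change, and shown that iterated prefiltering attains it in polynomial time. Apart from the lattice term $1/n$, the weight oracle's universal rate can be reached on this class exactly when $\alpha\ge2d-1$. The pilot is effective because it only decides how patches are compared, so that its error contracts from one round to the next.

The LY filter searches over warps exhaustively. Its running time is a polynomial of high degree, and we have not tested it numerically. A near-linear-time version, and the removal of the logarithmic factors, remain open.
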